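\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\co}{\mathrm{co}}
\newcommand{\Nco}{\N_{\co}}
\newcommand{\cobar}{\overline{\co}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}

\begin{document}
\title{Convex n-widths and covering numbers at one scale and at all scales,
with applications to neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A class of functions is well approximated by combinations of a few fixed
features if it lies in the convex hull of a set with small covering numbers,
called a core. Baxter and Bartlett related the number of features needed to
the covering number of the best core, with a gap of one and with a different
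core for every accuracy. In this paper we close the gap, and then determine
when one core can serve all accuracies. Let $(a_n)$ decay at a polynomial
rate. We show that every class with convex $n$-widths at most $w_n$ has a
single core covered by $n$ balls of radius $O(a_n)$, for all $n$, if and only
if $\sum_n(w_n/a_n)^2<\infty$. The condition is sufficient in every Banach
space, and necessary in every infinite-dimensional space of type greater than
one. As a consequence, widths of order $n^{-\alpha}$ guarantee that a class is
contained in a one-hidden-layer network class whose nodes have $k$ Lipschitz
parameters exactly when $\alpha>1/2+1/k$.
\end{abstract}

\section{Introduction}
Many high-dimensional learning problems are tractable because the target
functions are all close to combinations of a few features. One explanation is
that the targets are mixtures of simple elements, as the functions computed by
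a neural network are mixtures of its hidden nodes. Call $S$ a \emph{core} of
the class $K$ if $K$ lies in the closed absolutely convex hull of $S$. The
centres of an $\ep$-cover of $S$ are then features that approximate $K$ to
within $\ep$.

Baxter and Bartlett \cite{BB} showed that this explanation is essentially
always available. Write $c_n(K)$ for the error of the best $n$ features and
$\Nco(\ep,K)$ for the least $\ep$-covering number of a core. Their theorem
asserts that $c_n(K)\le\ep$ for $n\ge\Nco(\ep,K)$, and $c_n(K)>\ep$ for
$n<\Nco(\ep,K)-1$. However, their core is a union of balls of radius about
$\ep$. It changes with $\ep$, and in infinite dimensions it has no finite
cover at any smaller scale. The node class of a network is one set, which has
to work at all scales.

We improve the theorem in two ways. First we put it in an exact form, with no
gap; this is elementary, and it also corrects an endpoint case. Our main
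result concerns a single core. For sequences $(a_n)$ of polynomial decay,
every class with $c_n(K)\le w_n$ has a core that is covered by $n$ balls of
radius $O(a_n)$ for all $n$ if and only if
\begin{equation}\label{crit}
\sum_{n\ge1}\Big(\frac{w_n}{a_n}\Big)^2<\infty .
\end{equation}
For example, widths of order $n^{-\alpha}$ with $\alpha>1/2$ guarantee radii
$n^{1/2-\alpha}(\log n)^\gamma$ exactly when $\gamma>1/2$. For $\alpha\le1/2$
the best guarantee drops to $(\log n)^{-\alpha}$.

We know of no earlier treatment of this question, but known methods bound the
answer from both sides. Put $x_j=2^{j/2}w_{2^j}/a_{2^j}$, so that \eqref{crit}
says $(x_j)\in\ell_2$. For power rates in Hilbert space, the entropy bounds
for convex hulls \cite{BP,Carl97,CKP} show that $(x_j)\in\ell_\infty$ is
necessary. Applying the polytope approximation of Gluskin and Litvak \cite{GL}
(see also \cite{Barvinok}) at each scale separately shows that
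$(x_j)\in\ell_1$ is sufficient. To reach $\ell_2$ from either side, the scales
have to be treated together.

Section \ref{defsec} fixes the notation. Section \ref{thmsec} proves the two
improvements and shows that the second is tight. Section \ref{appsec} applies
the results to neural networks.

\section{Preliminary definitions}\label{defsec}
Throughout, $X$ is a real Banach space with closed unit ball $B$, and
$K\subset X$ is nonempty and bounded. For $S\subseteq X$ put
$\|f-S\|:=\inf_{s\in S}\|f-s\|$. As in \cite{BB}, $\co(S)$ is the set of
finite sums $\sum\lambda_is_i$ with $s_i\in S$ and $\sum|\lambda_i|\le1$. Its
closure is $\cobar(S)$. Euclidean norms are written $|\cdot|$, and $c,C$
denote positive constants that may change from line to line.

\begin{defn}
For $n\ge1$ the \emph{convex} and \emph{Kolmogorov n-widths} of $K$ are
\begin{align*}
c_n(K)&:=\inf_{\phi_1,\dots,\phi_n\in X}\ \sup_{f\in K}
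\|f-\co\{\phi_1,\dots,\phi_n\}\|,\\
d_n(K)&:=\inf_{\dim E\le n}\ \sup_{f\in K}\|f-E\|,
\end{align*}
where $E$ ranges over subspaces of $X$. Set
$c_0(K)=d_0(K):=\sup_{f\in K}\|f\|$.
\end{defn}

The points of $E$ nearest to the elements of $K$ form a bounded set. So they
lie in $\co\{\phi_1,\dots,\phi_n\}$ when the $\phi_i$ are large enough
multiples of vectors spanning $E$. Hence $c_n(K)=d_n(K)$, as was shown in
\cite{BB}.

Let $\N(\ep,S)$ be the least number of closed balls of radius $\ep$, with
centres in $X$, that cover $S$. The \emph{covering radii} of $S$ are
$$
r_n(S):=\inf\{\ep>0\colon\N(\ep,S)\le n\},\qquad n\ge1 .
$$

\begin{defn}
A set $S\subseteq X$ is a \emph{core} of $K$ if $K\subseteq\cobar(S)$. The
minimum of $\N(\ep,S)$ over all cores of $K$ is denoted by $\Nco(\ep,K)$.
\end{defn}

\begin{defn}
Let $\beta>0$. A positive sequence $(a_n)_{n\ge1}$ is
\emph{$\beta$-decreasing} if $n^\beta a_n$ is nonincreasing. It has
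\emph{polynomial decay} if it is within constant factors of a
$\beta$-decreasing sequence for some $\beta$, and $\inf_na_{2n}/a_n>0$.
\end{defn}

Let $\Q_j$ be the set of the $2^{kj}$ dyadic cubes $Q=2^{-j}(l+[0,1)^k)$
contained in $[0,1)^k$. For such a cube and a function $\Psi$ on $\R^k$, put
$\Psi_Q(y):=\Psi(2^jy-l)$.

\begin{defn}
A bounded measurable function $\Psi$ vanishing outside $[0,1)^k$ is an
\emph{orthogonal bump} if $\|\Psi\|_2=1$ and the functions $\Psi_Q$,
$Q\in\bigcup_{j\ge0}\Q_j$, are mutually orthogonal.
\end{defn}

The Haar function is an orthogonal bump for $k=1$. There are orthogonal bumps
of class $C^r$ for all $k$ and $r$: take a $C^r$ Daubechies wavelet $\psi$
\cite{Daub} supported in $[0,L]$, with $L$ an integer, and normalise
$\prod_{i\le k}\psi(Ly_i)$.

\section{Results}\label{thmsec}
We begin with one scale.

\begin{thm}\label{one}
Let $n\ge1$ and $\ep>0$.
\begin{enumerate}
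\item $\Nco(\ep,K)\le n$ if and only if $K\subseteq E+\ep B$ for a subspace
$E$ of dimension at most $n$. Consequently
$$
c_n(K)=\inf\{r_n(S)\colon S\text{ is a core of }K\}.
$$
\item If there is a norm-one projection of $X^{**}$ onto $X$, as there is for
reflexive spaces, dual spaces and $L_1$, then
$$
c_n(K)\le\ep\quad\text{if and only if}\quad n\ge\Nco(\ep,K).
$$
\item Part 2 does not extend to all spaces: there are $X$ and $K$ with
$c_1(K)\le3$ and $\Nco(3,K)=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part 1:} Suppose a core is covered by the balls $\phi_i+\ep B$,
$i\le n$. The set $\co\{\phi_1,\dots,\phi_n\}+\ep B$ is closed, convex and
symmetric, and it contains the core. So it contains $K$.

Conversely, if $K\subseteq E+\ep B$ then
$K\subseteq\co\{\phi_1,\dots,\phi_n\}+\ep B$ for suitable $\phi_i\in E$. Since
$0=\frac12\phi_1-\frac12\phi_1$, each $f\in K$ can be written as
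$\sum_i(\lambda_i-\mu_i)\phi_i+x$ with $\lambda_i,\mu_i\ge0$,
$\sum_i(\lambda_i+\mu_i)=1$ and $\|x\|\le\ep$. Then
$$
f=\sum_i\lambda_i(\phi_i+x)-\sum_i\mu_i(\phi_i-x),
$$
so $\bigcup_{i\le n}(\phi_i+\ep B)$ is a core. This is the core of \cite{BB}
without its extra ball at the origin. The formula for $c_n(K)=d_n(K)$ follows
by taking the infimum over $\ep$.

\emph{Part 2:} By Part 1 it is enough to show that the infimum defining
$d_n(K)$ is attained. The argument goes back to Garkavi \cite{Garkavi}. We may
assume $\dim X>n$. Take a minimising sequence of $n$-dimensional subspaces,
each with an Auerbach basis. The coefficients of the best approximations to
elements of $K$ are uniformly bounded. Along a free ultrafilter they converge,
and the basis vectors converge weak$^*$ to some
$u_1,\dots,u_n\in X^{**}$. By weak$^*$ lower semicontinuity of the norm, each
$f\in K$ is within $d_n(K)$ of the span of the $u_i$. Now project onto $X$.

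\emph{Part 3:} Let $X$ be the space of null sequences with the norm
$\|x\|=\max_i|x_i|+\sum_{i\ge1}2^{-i}|x_i|$. With $(e_i)$ the unit vectors,
put
$$
u_k:=e_1+\dots+e_k,\qquad f_k:=u_k+\frac{3}{1+2^{-k-1}}\,e_{k+1},\qquad
K:=\{f_k\colon k\ge1\}.
$$
Then $\|f_k-u_m\|\le3+2^{-m}$ for $k\ge m$, and $\|f_k-u_m\|\le2$ for $k<m$.
So $c_1(K)\le3$. If $\Nco(3,K)$ were finite, Part 1 would give points $y_k$ in
a finite-dimensional subspace with $\|f_k-y_k\|\le3$. A subsequence would
converge to some $x\in X$. This is impossible, because
$\liminf_k\|f_k-x\|\ge3+\sum_i2^{-i}|1-x_i|>3$.
\end{proof}

Part 3 shows that in a general space the strict inequality $c_n(K)>\ep$ of
\cite{BB} has to be weakened to $c_n(K)\ge\ep$, because $\Nco(\cdot,K)$ need
not be right continuous. It is also argued in \cite{BB} that the gap of one is
needed, because certain Sobolev classes in $L_2$ have $c_{2n-1}=c_{2n}$. By
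Part 2, this equality only means that $\Nco(\cdot,K)$ omits the value $2n$.

We now ask for one core that works for every $n$.

\begin{thm}\label{all}
Let $(a_n)$ be $\beta$-decreasing and suppose that
$$
\sigma^2:=\sum_{n\ge1}\Big(\frac{c_{\lfloor n/256\rfloor}(K)}{a_n}\Big)^2
<\infty .
$$
Then $K$ has a core $S$ such that
$$
r_n(S)\le\frac{3\sigma}{1-2^{-\beta}}\,a_n\qquad\text{for all }n\ge1 .
$$
\end{thm}

The proof needs two lemmas. The first combines John's theorem with
sparsification, in the manner of \cite{GL,Barvinok}.

\begin{lem}\label{frame}
An $m$-dimensional normed space contains vectors $v_1,\dots,v_{13m}$ of norm
at most $1$ such that each of its elements can be written as
$x=\sum_it_iv_i$ with $\sum_it_i^2\le\|x\|^2$.
\end{lem}

\begin{proof}
Apply John's theorem to the smallest ellipsoid containing the unit ball. It
gives a Euclidean norm $|\cdot|\le\|\cdot\|$ and a decomposition
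$I=\sum_l\mu_lu_l\otimes u_l$ with $\mu_l>0$ and $|u_l|=\|u_l\|=1$. By the
theorem of Batson, Spielman and Srivastava \cite[Theorem 3.1]{BSS}, for any
such decomposition there are weights $\nu_l\ge0$, at most $4m$ of them
nonzero, with
$$
I\le\sum_l\nu_lu_l\otimes u_l\le9I .
$$
Taking traces gives $\sum\nu_l\le9m$. List each $u_l$ exactly
$\lceil\nu_l\rceil$ times, and pad the list with zeros to get
$v_1,\dots,v_{13m}$. Then $A:=\sum_iv_i\otimes v_i\ge I$. The numbers
$t_i:=\langle A^{-1}x,v_i\rangle$ satisfy $\sum t_iv_i=x$ and
$\sum t_i^2=\langle A^{-1}x,x\rangle\le\|x\|^2$.
\end{proof}

The second lemma builds a core in which each element carries one feature from
every scale. The weights that extract different scales are orthogonal, so
their costs add in squares.

\begin{lem}\label{mother}
Let $\Psi$ be an orthogonal bump on $\R^k$. Let $b_j>0$ satisfy
$\sum_{j\ge0}b_j<\infty$ and
$$
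M^2:=\sum_{j\ge0}2^{kj}\Big(\frac{c_{2^{kj}-1}(K)}{b_j}\Big)^2<\infty .
$$
Then there are vectors $v_Q\in B$ such that the range of
\begin{equation}\label{F}
F(y):=2^{3k+2}M\sum_{j\ge0}b_j\sum_{Q\in\Q_{j+6}}\Psi_Q(y)\,v_Q,
\qquad y\in[0,1)^k,
\end{equation}
is a core of $K$.
\end{lem}

\begin{proof}
If $M=0$ then $K=\{0\}$, so assume $M>0$. Put $\omega_j:=c_{2^{kj}-1}(K)$, and
note that $\omega_j\to0$. Choose subspaces $Y_j$ of dimension less than
$2^{kj}$ with $K\subseteq Y_j+2\omega_jB$; thus $Y_0=\{0\}$. (If $\omega_j=0$
the span of $K$ will do, because linear independence survives small
perturbations.) We have
$$
13\dim(Y_j+Y_{j+1})\le26\cdot2^{k(j+1)}\le2^{k(j+6)} .
$$
So the vectors given by Lemma \ref{frame} for $Y_j+Y_{j+1}$, padded with
zeros, can be indexed as $(v_Q)_{Q\in\Q_{j+6}}$. The series \eqref{F}
converges uniformly.

Fix $f\in K$, and choose $f_j\in Y_j$ with $\|f-f_j\|\le2\omega_j$. Then
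$$
f_{j+1}-f_j=\sum_{Q\in\Q_{j+6}}t_Qv_Q\qquad\text{with}\qquad
\sum_{Q\in\Q_{j+6}}t_Q^2\le16\omega_j^2 .
$$
For $J\ge1$ define the scalar function
$$
h_J:=\frac1{2^{3k+2}M}\sum_{j<J}\frac{2^{k(j+6)}}{b_j}
\sum_{Q\in\Q_{j+6}}t_Q\Psi_Q .
$$
The $\Psi_Q$ are orthogonal, and $\|\Psi_Q\|_2^2=2^{-k(j+6)}$ for
$Q\in\Q_{j+6}$. Hence
$$
\int h_J(y)F(y)\,dy=\sum_{j<J}(f_{j+1}-f_j)=f_J
$$
and
$$
\|h_J\|_1^2\le\|h_J\|_2^2\le\frac1{2^{6k+4}M^2}
\sum_{j<J}\frac{2^{k(j+6)}\cdot16\omega_j^2}{b_j^2}\le1 .
$$
So $f_J$ lies in $\cobar(F([0,1)^k))$, and so does its limit $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
Apply Lemma \ref{mother} with $k=1$, the Haar function, and
$b_j:=a_{2^{j+7}}$. Each of the $2^{j+7}$ integers $n\in[2^{j+7},2^{j+8})$ has
$a_n\le b_j$ and $\lfloor n/256\rfloor\le2^j-1$. So $M^2\le2^{-7}\sigma^2$,
and $32M\le3\sigma$.

Let $S$ be the range of $F$. Given $n$, let $J\ge0$ be the least integer with
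$n<2^{J+7}$. The sum of the terms $j<J$ in \eqref{F} is zero if $J=0$, and is
constant on each interval of $\Q_{J+6}$ otherwise. In both cases it takes at
most $n$ values. Using these as centres,
$$
r_n(S)\le32M\sum_{j\ge J}b_j\le\frac{3\sigma b_J}{1-2^{-\beta}}
\le\frac{3\sigma a_n}{1-2^{-\beta}},
$$
as required.
\end{proof}

\subsection{Theorem \ref{all} is tight}
The next theorem shows that only the constants in Theorem \ref{all} can be
improved. It applies to Hilbert space and to $L_p[0,1]$ for $1<p<\infty$.

\begin{thm}\label{tight}
Let $X$ be infinite-dimensional and of Rademacher type greater than one. Let
$(w_n)_{n\ge0}$ be nonincreasing with limit $0$. There is a compact
$K\subset X$, with $c_n(K)\le w_n$ for all $n$, that has the following
property. If $(a_n)$ is $\beta$-decreasing and $K$ has a core $S$ with
$r_n(S)\le a_n$ for all $n$, then
$$
\sum_{n\ge1}\Big(\frac{w_{16n}}{a_n}\Big)^2\le C(\beta,X).
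$$
\end{thm}

We shall construct a linear functional that is at most $1$ on $S$ but collects
a contribution from every scale of $K$. Each contribution comes from the
following lemma, a variant of the estimates for intersections of slabs due to
Gluskin \cite{Gluskin} and to Ball and Pajor \cite{BPfaces}.

\begin{lem}\label{slab}
Let $m$ be even and let $H\subseteq\R^m$ be a subspace of dimension at least
$m/2$. Let $q>0$ and $0<W<\infty$, and let countably many vectors
$v_l\in\R^m$ satisfy $\sum_l|v_l|^q\le W$. Then some $g\in H$ satisfies
$$
|\langle g,v_l\rangle|\le1\text{ for all }l,\qquad
\|g\|_1\ge c(q)\,m\,(m/W)^{1/q}.
$$
\end{lem}

\begin{proof}
By scaling, and by shrinking $H$, assume $W=m$ and $\dim H=h:=m/2$. Let $Z$ be
a standard normal variable. The function $-\log\Pr(x|Z|\le1)$ grows
logarithmically as $x\to\infty$ and vanishes faster than any power as $x\to0$.
So it is at most $Ax^q$ for some $A=A(q)$.

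\v Sid\'ak's inequality \cite{Sidak} states that centred jointly Gaussian
variables satisfy $\Pr(\sup_l|Z_l|\le1)\ge\prod_l\Pr(|Z_l|\le1)$. For a
standard Gaussian vector $g$ in $H$ it gives
$$
\Pr\big(\sup_l|\langle g,v_l\rangle|\le1\big)\ge e^{-Am}.
$$

Let the columns of the $m\times h$ matrix $U$ be an orthonormal basis of $H$.
By the Cauchy--Binet formula the squares of its $h\times h$ minors sum to $1$.
So some $h\times h$ submatrix $U'$ has $|\det U'|\ge2^{-h}$. The set
$\{x\colon\|Ux\|_1\le R\}$ lies in $\{x\colon\|U'x\|_1\le R\}$, which has
volume at most $(4R)^h/h!$. Hence
$$
\Pr(\|g\|_1\le R)\le(2\pi)^{-h/2}(4R)^h/h!\le(5R/h)^h .
$$
For $R=he^{-2A}/6$ this is less than $e^{-Am}$, so a suitable $g$ exists.
\end{proof}

The next lemma is the main step. We add the contributions with random signs,
and make each new one small at those points of $S$ where the sum so far is
close to $1$. The idea is akin to Grigoriev's stopping construction of
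trigonometric polynomials with a small uniform norm and large dyadic blocks
(see the survey \cite{Rad}). Here $S$ carries no measure or smooth structure,
and we use negative moments of the distance to $1$ in their place.

\begin{lem}\label{barrier}
For $j\ge0$ let $m_j:=2^{j+2}$, let $\rho_j\ge0$, and let
$P_j\colon X\to\ell_2^{m_j}$ be linear with $\|P_j\|\le1$. Suppose that for
every $J$ and all $z_j\in\{-1,1\}^{m_j}$ there is $f\in K$ with
$P_jf=\rho_jz_j$ for all $j<J$. If $(a_n)$ is $\beta$-decreasing and $K$ has a
core $S$ with $r_n(S)\le a_n$ for all $n$, then
$$
\sum_{j\ge0}\Big(\frac{m_j\rho_j}{a_{2^j}}\Big)^2\le C(\beta).
$$
\end{lem}

\begin{proof}
All constants in this proof depend only on $\beta$. Put
$$
A_i:=a_{2^i},\qquad\theta:=2^{-\beta/2},\qquad q:=4/\beta,\qquad
\eta:=(1-\theta)/2 .
$$
Then $A_i\le\theta^{2(i-j)}A_j$ for $i\ge j$, and $\theta^q=1/4$. Since
$\theta<1-\eta$, we can fix $\tau\in(0,\eta/2]$ such that
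\begin{equation}\label{tau}
\theta(\eta+\tau)\le\eta(1-\eta-\tau).
\end{equation}
Fix $J$ and numbers $\tau_0,\dots,\tau_{J-1}\ge0$ with
$\sum\tau_j^2\le\tau^2$. Let $\xi_0,\dots,\xi_{J-1}$ be independent uniform
random signs.

\emph{Step 1: nets.} Let $S':=S\cup(-S)$. For each $i\ge0$ choose a
$3A_i$-cover $T_i\subseteq S'$ of $S'$ with at most $2^{i+1}$ points. Regard
the $T_i$ as the disjoint levels of a forest, in which each $t\in T_{i+1}$ has
a parent $t'\in T_i$ with $\|t-t'\|\le3A_i$. Put $e_t:=t-t'$. For a vertex $t$
of level at least $j$, let $t|j$ be its ancestor in $T_j$ (itself, if
$t\in T_j$). These choices are not random.

\emph{Step 2: the functionals.} We construct $G_0=0,G_1,\dots,G_J\in X^*$,
with $G_j$ depending only on $\xi_0,\dots,\xi_{j-1}$. Writing $D_j:=1-G_j$, we
maintain the property
\begin{equation}\label{inv}
D_j>0\text{ on }T_j,\qquad
|G_j(e_t)|\le\eta\,\theta^{i-j}D_j(t|j)\quad(i\ge j,\ t\in T_{i+1}).
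\end{equation}
It holds for $j=0$. Suppose it holds for some $j<J$, and set
$$
W_j:=\sum_{i\ge j}\ \sum_{t\in T_{i+1}}
\Big(\frac{3A_i}{\theta^{i-j}D_j(t|j)}\Big)^q .
$$
This is finite, because $T_j$ is finite and
$(A_i\theta^{j-i})^q\le4^{j-i}A_j^q$. Apply Lemma \ref{slab} in $\R^{m_j}$ to
the vectors $P_je_t/(\theta^{i-j}D_j(t|j))$. For $H$ take the orthogonal
complement of $P_jT_j$, which has codimension at most $2^{j+1}=m_j/2$. We
obtain a vector $g_j$ with
\begin{equation}\label{large}
\|g_j\|_1\ge c\,m_j(m_j/W_j)^{1/q},
\end{equation}
for which the functional $\varphi_j:=\langle g_j,P_j\,\cdot\,\rangle$
satisfies
\begin{equation}\label{small}
\varphi_j=0\text{ on }T_j,\qquad
|\varphi_j(e_t)|\le\theta^{i-j}D_j(t|j)\quad(i\ge j,\ t\in T_{i+1}).
\end{equation}
We fix one such $g_j$ for each value of $(\xi_0,\dots,\xi_{j-1})$, and define
$$
G_{j+1}:=G_j+\xi_j\tau_j\varphi_j .
$$

By \eqref{inv} and \eqref{small},
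$|G_{j+1}(e_t)|\le(\eta+\tau)\theta^{i-j}D_j(t|j)$ for $i\ge j$ and
$t\in T_{i+1}$. As $\varphi_j$ vanishes on $T_j$, every $u\in T_{j+1}$ has
$$
D_{j+1}(u)=D_j(u|j)-G_{j+1}(e_u)\ge(1-\eta-\tau)D_j(u|j)>0 .
$$
So for $i\ge j+1$ and $t\in T_{i+1}$,
$$
|G_{j+1}(e_t)|\le\frac{\theta(\eta+\tau)}{1-\eta-\tau}\,
\theta^{i-j-1}D_{j+1}(t|(j+1)).
$$
By \eqref{tau}, this proves \eqref{inv} for $j+1$.

\emph{Step 3: negative moments.} Let $t$ have level at least $j$. Summing
\eqref{inv} along the path from $t|j$ to $t$ gives
\begin{equation}\label{pos}
D_j(t)\ge\Big(1-\frac\eta{1-\theta}\Big)D_j(t|j)=\tfrac12D_j(t|j)>0 .
\end{equation}
For $j<J$, summing \eqref{small} along the same path gives
$$
|\varphi_j(t)|\le\frac{D_j(t|j)}{1-\theta}\le\frac{D_j(t)}\eta .
$$
Now fix $j<J$ and $u\in T_j$. For $l<j$ the last inequality shows that
$$
D_{l+1}(u)=D_l(u)(1-\xi_lx_l),\qquad|x_l|\le\tau_l/\eta\le1/2,
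$$
where $x_l$ depends only on $\xi_0,\dots,\xi_{l-1}$. For $|x|\le1/2$, the
average of $(1-x)^{-q}$ and $(1+x)^{-q}$ is at most $1+Cx^2$. Conditioning
successively, we get
$$
\E\,D_j(u)^{-q}\le\prod_{l<j}(1+C\tau_l^2)\le C .
$$
Therefore
$$
\E W_j\le C\sum_{i\ge j}2^{i+2}4^{j-i}A_j^q\le Cm_jA_j^q .
$$
The function $W^{-1/q}$ is convex, so \eqref{large} and Jensen's inequality
give
\begin{equation}\label{mean}
\E\|g_j\|_1\ge c\,m_j/A_j .
\end{equation}

\emph{Step 4: testing on $K$.} By \eqref{pos}, $G_J<1$ on
$\bigcup_{i\ge J}T_i$, which is dense in $S'$. So $G_J\le1$ on $S'$, and hence
on $\cobar(S)\supseteq K$. For each outcome of the signs, let $z_j$ be a sign
vector of $\xi_jg_j$ and take the corresponding $f\in K$. Then
$$
\sum_{j<J}\tau_j\rho_j\|g_j\|_1=G_J(f)\le1 .
$$
Taking expectations and using \eqref{mean} gives
$\sum_{j<J}\tau_jm_j\rho_j/A_j\le C$. Maximise over $(\tau_j)$ and let
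$J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tight}]
By the theorems of Figiel and Tomczak-Jaegermann \cite{FT} and Pisier
\cite{Pisier}, $X$ contains uniformly complemented Euclidean subspaces. That
is, there is $\Lambda<\infty$ such that for every $N$ there are operators
$U\colon\ell_2^N\to X$ and $R\colon X\to\ell_2^N$ with $RU=I$, $\|U\|\le1$ and
$\|R\|\le\Lambda$.

We choose such pairs $(U_j,R_j)$ in dimensions $m_j=2^{j+2}$, with $R_iU_j=0$
for $i\ne j$. Given the pairs with $i<j$, take $(U,R)$ with $N$ large. Let
$H\subset\ell_2^N$ be an $m_j$-dimensional subspace that lies in the kernels
of all the $R_iU$ and is orthogonal to the ranges of all the $RU_i$. Let $U_j$
be the restriction of $U$ to $H$, and let $R_j$ be $R$ followed by the
orthogonal projection onto $H$. In a Hilbert space we simply take the $U_j$ to
be isometries with orthogonal ranges, and $R_j=U_j^*$.

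Put $\delta_j:=w_{2^{j+3}}-w_{2^{j+4}}$ and
\begin{equation}\label{K}
K:=\Big\{\sum_{j\ge0}\delta_jU_jx_j\colon|x_j|\le1\text{ for all }j\Big\}.
\end{equation}
This set is compact. The blocks $j<J$ have total dimension $2^{J+2}-4$. So for
$2^{J+2}-4\le n<2^{J+3}-4$ we have
$c_n(K)\le\sum_{j\ge J}\delta_j=w_{2^{J+3}}\le w_n$.

Put $\lambda_j:=2^{j/2}/a_{2^j}$. Lemma \ref{barrier}, with $P_j=R_j/\Lambda$
and $\rho_j=\delta_j/(\Lambda\sqrt{m_j})$, gives
$\sum_j(\lambda_j\delta_j)^2\le C\Lambda^2$. Also
$$
\lambda_Jw_{2^{J+3}}=\lambda_J\sum_{j\ge J}\delta_j
\le\sum_{j\ge J}2^{-(j-J)/2}\lambda_j\delta_j .
$$
Convolution with a summable sequence is bounded on $\ell_2$, so
$\sum_J(\lambda_Jw_{2^{J+3}})^2\le C\Lambda^2$. Finally, the terms
$(w_{16n}/a_n)^2$ with $2^{J-1}<n\le2^J$ sum to at most
$(\lambda_Jw_{2^{J+3}})^2$.
\end{proof}

We can now prove the criterion stated in the introduction.

\begin{cor}\label{iff}
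Let $(w_n)$ be nonincreasing with limit $0$, and let $(a_n)$ have polynomial
decay. Fix an infinite-dimensional space $X_0$ of type greater than one. The
following are equivalent.
\begin{enumerate}
\item $\sum_n(w_n/a_n)^2<\infty$.
\item In every Banach space, every $K$ with $c_n(K)\le w_n$ for all $n$ has a
core $S$ with $r_n(S)=O(a_n)$.
\item The same holds for every such $K\subset X_0$.
\end{enumerate}
\end{cor}

\begin{proof}
We may assume $(a_n)$ is $\beta$-decreasing. Since $a_{2n}\ge ca_n$, the three
series with terms $(w_n/a_n)^2$, $(w_{\lfloor n/256\rfloor}/a_n)^2$ and
$(w_{16n}/a_n)^2$ converge or diverge together. Apply Theorems \ref{all} and
\ref{tight}.
\end{proof}

\begin{cor}
Consider all classes, in all Banach spaces, with $c_n(K)\le(n+1)^{-\alpha}$.
\begin{enumerate}
\item If $\alpha>1/2$, they all have cores with
$r_n(S)=O(n^{1/2-\alpha}(\log n)^\gamma)$ if and only if $\gamma>1/2$.
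\item If $0<\alpha\le1/2$, they all have cores with
$r_n(S)=O((\log n)^{-\alpha})$, and $O$ cannot be replaced by $o$.
\end{enumerate}
\end{cor}

\begin{proof}
Part 1 is a case of Corollary \ref{iff}. Part 2 needs only standard tools.
Carl's inequality \cite{Carl81} states that $d_n(K)=O(n^{-\alpha})$ implies
$r_{2^n}(K)=O(n^{-\alpha})$, so we can take $S=K$.

For the lower bound take the class \eqref{K} in Hilbert space, where now
$\delta_j\ge c2^{-j\alpha}$. Let $S$ be a bounded core, and let $g$ be a
standard Gaussian vector in the span of the blocks $j<J$. With
$N_j:=2^{2^j}$,
\begin{align*}
c\sum_{j<J}2^{j(1/2-\alpha)}&\le\E\sup_{f\in K}\langle g,f\rangle
\le\E\sup_{s\in S}|\langle g,s\rangle|\\
&\le C\sup_{s\in S}\|s\|+C\sum_{j\le J}2^{j/2}r_{N_j}(S).
\end{align*}
The last step is Dudley's chaining bound for nets of sizes $N_0,\dots,N_J$,
with the remainder estimated using $\E|g|\le2^{J/2+1}$. The left side tends to
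infinity with $J$, so $r_{N_j}(S)=o(2^{-j\alpha})$ is impossible.
\end{proof}

\section{Neural network applications}\label{appsec}
The one-hidden-layer networks with node class $S$ and total absolute output
weight at most $\Lambda$ have closure $\Lambda\,\cobar(S)$. Say that $S$
\emph{represents} $K$ if this set contains $K$ for some finite $\Lambda$. In
\cite{BB}, and later in \cite{SX}, the widths of a network class are bounded
in terms of its nodes. Here we start from a class and ask which nodes can
represent it.

We use a standard estimate. Let $0<\gamma<1$. If the functions $F_j$ are
bounded by $2^{-j\gamma}$ and have Lipschitz constants at most
$2^{j(1-\gamma)}$, then
\begin{equation}\label{holder}
\sum_{j\ge0}\|F_j(y)-F_j(y')\|
\le\sum_{j\ge0}2^{-j\gamma}\min(2,2^j|y-y'|)\le C|y-y'|^\gamma .
\end{equation}

For non-integer $s>0$ let $H^s$ be the unit ball of the H\"older space
$C^s([0,1]^d)$. For this class our criterion is exact.

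\begin{thm}\label{hball}
Let $X=L_p([0,1]^d)$ with $2\le p\le\infty$, and let $(a_n)$ have polynomial
decay. Some node class $S$ with $r_n(S)=O(a_n)$ represents $H^s$ if and only
if $\sum_nn^{-2s/d}a_n^{-2}<\infty$.
\end{thm}

\begin{proof}
Piecewise Taylor approximation gives $c_n(H^s)=O(n^{-s/d})$, so the condition
is sufficient by Corollary \ref{iff}.

For necessity, let $\Psi$ be an orthogonal bump on $\R^d$ of class
$C^{\lceil s\rceil}$. Applying \eqref{holder} to the derivatives of order
$\lfloor s\rfloor$, we find $c>0$ such that $H^s$ contains all finite sums
$$
c\sum_i2^{-is}\sum_{Q\in\Q_i}z_Q\Psi_Q,\qquad z_Q=\pm1 .
$$
For $j=di-2\ge0$ put $P_jf:=(\langle f,2^{di/2}\Psi_Q\rangle)_{Q\in\Q_i}$ and
$\rho_j:=c2^{-is-di/2}$. For all other $j$ put $P_j=0$ and $\rho_j=0$.
Bessel's inequality gives $\|P_j\|\le1$. By Lemma \ref{barrier},
$$
\sum_{i\ge2}2^{di-2is}\,a_{2^{di-2}}^{-2}<\infty .
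$$
Since $a_{2n}\ge ca_n$, this implies the stated condition.
\end{proof}

\subsection{VC classes}
Let $S$ be a class of measurable $\{0,1\}$-valued functions of VC dimension
$V\ge1$. In $L_2$, Haussler's bound \cite{Haussler} reads
$\N(\ep,S)\le e(V+1)(2e/\ep^2)^V$, so $r_n(S)=O(n^{-1/(2V)})$. By Theorem
\ref{hball}, $S$ can represent $H^s$ in $L_2$ only if
$$
s>\frac d2+\frac d{2V}.
$$
Comparing the entropy of $H^s$ with that of $\cobar(S)$, using
\cite{Carl97}, gives only the non-strict inequality.

\subsection{Linear threshold classes}
Linear threshold functions on $[0,1]^d$ have $r_n(S)=O(n^{-1/(2d)})$ in $L_2$.
Mao, Siegel and Xu \cite[Theorem 1]{MSX} proved that they represent the unit
ball of the $L_2$-Sobolev space of order $(d+1)/2$ on a Euclidean ball. By
extension from the cube, they represent $H^s$ for $s>(d+1)/2$.

Theorem \ref{hball} shows that no node class with $r_n(S)=O(n^{-1/(2d)})$
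represents $H^s$ when $s\le(d+1)/2$. So among node classes of this size,
linear thresholds represent every H\"older ball $H^s$ that can be represented
at all. For even $d$ this settles the critical case $s=(d+1)/2$, in which
$H^s$ and the network class have entropy of the same order \cite{SX}.

\subsection{Smoothly parameterized classes}
Suppose $S=F([0,1]^k)$ for a map $F\colon[0,1]^k\to X$. If $F$ is H\"older
continuous with exponent $\gamma\le1$, then $r_n(S)=O(n^{-\gamma/k})$. Every
class that $S$ represents therefore has widths $O(n^{-\gamma/k})$; the case
$\gamma=1$ is in \cite{BB}. The best possible converse is as follows.

\begin{thm}
Let $k\ge1$, and let $(w_n)$ be nonincreasing with limit $0$. Consider all
classes, in all Banach spaces, with $c_n(K)\le w_n$.
\begin{enumerate}
\item Let $0<\gamma<1$. Each of them is represented by a $\gamma$-H\"older
image of $[0,1]^k$ if and only if $\sum_nn^{2\gamma/k}w_n^2<\infty$.
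\item Let $w_n=(n+1)^{-\alpha}$. Each of them is represented by a Lipschitz
image of $[0,1]^k$ if and only if $\alpha>1/2+1/k$.
\end{enumerate}
Both conditions are already necessary in Hilbert space.
\end{thm}

\begin{proof}
Necessity follows from Corollary \ref{iff}, with $a_n=n^{-\gamma/k}$ in Part 1
and $a_n=n^{-1/k}$ in Part 2.

For sufficiency apply Lemma \ref{mother} with a $C^1$ orthogonal bump and
$b_j=2^{-j\gamma}$, where in Part 2 we choose $1<\gamma<k(\alpha-1/2)$. In
both cases
$$
M^2\le\sum_{j\ge0}2^{(k+2\gamma)j}w_{2^{kj}-1}^2
\le w_0^2+C\sum_{n\ge1}n^{2\gamma/k}w_n^2<\infty .
$$
On $[0,1]^k$ the $j$th term of \eqref{F} is bounded by $C2^{-j\gamma}$ and has
Lipschitz constant at most $C2^{j(1-\gamma)}$. In Part 1, $F$ is
$\gamma$-H\"older by \eqref{holder}. In Part 2 the Lipschitz constants are
summable, so $F$ is Lipschitz.
\end{proof}

In particular, every class with widths $O(n^{-\alpha})$ for some $\alpha>1/2$
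lies in a one-hidden-layer network class whose nodes depend in a Lipschitz way
on finitely many parameters. This fails for $\alpha=1/2$.

\end{document}
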